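# Pass-Space Lower Bounds for Deterministic Streaming Kolmogorov-Smirnov Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lall showed that the Kolmogorov-Smirnov test on a stream of $n$ values can be performed, up to a fixed tolerance in the significance level, while storing $O(\sqrt n\log n)$ of the values, and asked whether less will do. We study this question for deterministic algorithms that must be correct on every stream and may make $p$ passes. The one-sample test against a known continuous distribution takes $\Theta(\sqrt n\log n/p)$ bits for every $p\le\sqrt n$, with no restriction on how the bits are used. A comparison-based two-sample test that reads one stream after the other must store $\Omega(\sqrt n\log n/(p\log 2p))$ values, for $p$ up to a small multiple of $\log n/\log\log n$. In that model Lall's algorithm is therefore optimal for every fixed number of passes. Our proofs also extend to multiple passes the one-pass lower bounds of Wang for approximate counting and of Cormode and Veselý for quantile sketches.**

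## I. Introduction

The Kolmogorov-Smirnov (KS) test asks more of a data summary as the data grow. Its verdict on $n$ observations depends on differences of order $1/\sqrt n$ between distribution functions, at every point of the line. Lall [1] met this demand with the Greenwald-Khanna quantile sketch [2] and obtained deterministic one-pass tests that store $O(\sqrt n\log n)$ values. That paper leaves open whether the bound can be reduced, and whether testing can be cheaper than sketching quantiles.

There are reasons to hope so. A test outputs a single bit, whereas a sketch must answer every query. Data kept on slow storage can also be read again, so a first pass might find out what a second one should count.

A reduction from two-party communication cannot rule out such savings for the one-sample test. The party holding the first part of the stream can send a rounded copy of its distribution function in $O(\sqrt n)$ bits. Any further logarithmic factor has to come from many time scales at once, and the known arguments for such factors in counting and quantile problems apply to a single pass. We give two arguments that apply to many passes.

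### A. Contributions

All of our results concern deterministic algorithms that are correct on every input, in every order. The test may answer either way when the statistic lies in a gap of width $\epsilon$, and the KS test itself corresponds to $\epsilon=\Theta(1/\sqrt n)$. We assume that $\epsilon$ is below a small constant, that $\epsilon n$ is above a large one, and that the threshold of the test lies between $\epsilon$ and $1/2$.

- A $p$-pass test with $s$ bits of memory has $ps=\Omega(\epsilon^{-1}\log(\epsilon n))$. This holds for every $p$, and for both the one-sample and the two-sample test (Theorems 3 and 4).
- A comparison-based two-sample test that reads the streams in turn stores $\Omega(\epsilon^{-1}\log(\epsilon n)/(p\log 2p))$ items, however much other memory it has. Here $p\log 2p$ must be at most a small multiple of $\log(\epsilon n)$ (Theorem 5). At KS accuracy the bound is tight for fixed $p$, and tight up to the factor $\log 2p$ in the rest of this range.
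- The first bound also holds for estimating the frequencies of $1/\epsilon$ symbols to within $\epsilon n$. The second also holds for comparison-based quantile sketches (Corollaries 1 and 2).

**Organization:** Section II reviews earlier work and Section III fixes the models. Sections IV and V treat the one-sample and two-sample tests. Section VI specializes the bounds to the accuracy that the KS test needs, and Section VII concludes.

## II. Related Work

Cormode and Veselý [3] proved that a deterministic, comparison-based, one-pass quantile sketch stores $\Omega(\epsilon^{-1}\log(\epsilon n))$ items, matching [2]. Munro and Paterson [4] proved a $p$-pass lower bound of $\Omega(n^{1/p})$ items for exact selection. Like theirs, our adversary in Section V disposes of troublesome items by declaring them extreme.

Outside the comparison model, Gupta, Singhal and Wu [5] gave a deterministic quantile sketch of $O(1/\epsilon)$ words. They conjectured that $k$ counters with additive error $n/k$ need $\Omega(k\log(n/k))$ bits. Wang [6] proved this bound for one pass, after work of Ajtai et al. [7] on one counter and of Aden-Ali et al. [8] on randomized counters. We know of no earlier multi-pass version of the bounds in [3] or [6].

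From [6], [7] we take the idea of labelling a memory state by the extreme counts that can reach it. We combine it with Hennie's crossing sequences [9]. A crossing sequence depends on the future of the stream, so our hard input is drawn in advance and is not built step by step against the algorithm. Observation 1 below is an elementary relative of the weak-type inequality for the martingale square function [10].

Weaker guarantees cost less. The randomized sketch of Karnin, Lang and Liberty [11] gives a test with constant error probability that stores $O(\sqrt n\log\log n)$ items. Lebeda and Tětek [12] use $O(\log^4(1/\epsilon))$ words to decide whether i.i.d. data come from a given distribution or from one that is $\epsilon$-far from it. Their algorithm does not reproduce the KS verdict on a given data set.

## III. Preliminaries

### A. Problem Definition

Logarithms are binary. Let $F_n$ be the empirical distribution function of a stream $X$ of length $n$. The one-sample statistic is $D=\sup_x|F_n(x)-F(x)|$, where $F$ is a continuous distribution function. The two-sample statistic replaces $F$ by the empirical distribution function $G_n$ of a second stream $Y$ of length $n$.

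**Definition 1:** Let $0<\epsilon\le\tau\le1/2$. A *$(\tau,\epsilon)$-test* is a deterministic algorithm that accepts whenever $D\le\tau$ and rejects whenever $D\ge\tau+\epsilon$.

The test knows $n$ and, in the one-sample case, $F$. Every pass presents the data in the same order. A two-sample pass consists of a *scan* of $X$ followed by a scan of $Y$. We measure memory in two ways.

- An algorithm *uses $s$ bits*, $s\ge1$, if it has at most $2^s$ states. Its transitions may depend arbitrarily on the current value, the position and the pass number.
- A *comparison-based* algorithm *stores $s$ items* if it has $s$ registers for stream items and can only copy and compare items. Its other memory is unlimited. We may assume that each item read is compared with all items in the registers.

### B. Quantile Sketches

A quantile $\epsilon$-sketch answers rank and quantile queries with rank error at most $\epsilon n$. We cite three results, which are needed only for the upper bounds and Corollary 2.

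- There is a deterministic, comparison-based, one-pass $\epsilon$-sketch with $O(\epsilon^{-1}\log n)$ items [2].
- For values in $\{1,\dots,U\}$ there is a deterministic one-pass $\epsilon$-sketch with $O(\epsilon^{-1}\log(nU))$ bits [5].
- Quantile $\epsilon$-sketches of two streams determine $D$ to within $6\epsilon$, using only comparisons [1, Theorem 2].

## IV. One-Sample Test

From a small-memory test we will extract a small set of points for each time. These sets must contain a curve whose velocity is close, on average, to that of the vector of running counts. We first construct a random curve for which this is impossible. It has independent signs at every scale, and an error of small total variation can hide them at only a few scales.

### A. A Curve That Is Hard to Follow

Let $N=2^L$. For each dyadic interval $I=[a,b]\subseteq[0,N]$ of length at least 2, let $\Lambda_I(t)=\max(0,\min(t-a,b-t))$ be the tent over $I$. Let the vectors $\xi_I\in\{\pm1\}^k$ be uniform and independent, and put
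$$S(t)=\sum_I\xi_I\Lambda_I(t).$$
Each coordinate of $S(t)-S(t-1)$ is a sum of $L$ independent signs. We write
$$\nabla_jf(t)=\frac{f(t-2^j)-2f(t)+f(t+2^j)}{2^j},\qquad \|x\|=\frac1k\sum_{i=1}^k|x_i|^{1/2}.$$
The function $\|\cdot\|$ satisfies the triangle inequality, and $\|ax\|=|a|^{1/2}\|x\|$.

**Observation 1:** Let $f:\{0,\dots,N\}\to\mathbb R$ and $\mu=\frac1N\sum_{t=1}^N|f(t)-f(t-1)|$. Then
$$\frac1{LN}\sum_{j=0}^{L-1}\ \sum_{t=2^j}^{N-2^j}|\nabla_jf(t)|^{1/2}\le5\mu^{1/2}L^{-1/4}.$$

*Proof:* Suppose first that $f$ is nondecreasing and $\mu>0$. Extend $f$ by constants on both sides. Fix $u\in\{0,\dots,N-1\}$ and bisect $[u-N,u+N]$ repeatedly. For each resulting interval $J$, let $m_J$ be $\mu/2$ plus the slope of the chord of $f$ over $J$. Then $m_J\ge\mu/2$, and $m_J$ has mean $\mu$ over the intervals of each length.

If $J$ has length $2^{j+1}$ and midpoint $t$, its halves have values $m_J\pm\delta_J$, where $2|\delta_J|=|\nabla_jf(t)|$. The inequality
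$$\frac12\Big(\frac1{m+\delta}+\frac1{m-\delta}\Big)\ge\frac1m+\frac{\delta^2}{m^3}$$
telescopes over the lengths. Hence, for uniform $j<L$ and uniform $J$ of length $2^{j+1}$, the mean of $\delta_J^2/m_J^3$ is at most $2/(\mu L)$. By Hölder's inequality, the mean of $|\delta_J|^{1/2}$ is at most $(2/(\mu L))^{1/4}\mu^{3/4}$.

Now average over $u$. For each $j$, every $t\in[0,N]$ occurs as a midpoint with weight $1/(2N)$. This proves the bound with constant $2^{7/4}$.

A general $f$ is a difference of two nondecreasing functions whose values of $\mu$ add up to that of $f$. This costs a factor $\sqrt2$, and $2^{9/4}<5$. ■

For $0\le j<L$ and $0\le u<2^j$, the *grid* $(j,u)$ consists of the $M=N/2^j$ times $t_i=u+i2^j$, $0\le i<M$.

**Observation 2:** Every grid with $M\ge8$ has the following properties.

(a) $\sum_{i=1}^{M-2}\mathbb E\|\nabla_jS(t_i)\|\le2M$.

(b) There are a set $P\subseteq\{1,\dots,M-2\}$ of $M/8$ indices spaced 8 apart, distinct intervals $I(i)$ for $i\in P$, and a number $\theta$ with $|\theta|\ge1/2$, such that
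$$\nabla_jS(t_i)=\theta\,\xi_{I(i)}+w_i\qquad(i\in P).$$
Here $w_i$ depends only on the signs $\xi'$ of the intervals outside $\{I(l):l\in P\}$.

*Proof:* (a) We bound $\sum_I\sum_i(\nabla_j\Lambda_I(t_i))^2$. A tent with $|I|\le2^j$ is nonzero at no more than one grid time, so it contributes at most $\frac32(|I|/2^j)^2$. At most $M$ tents of each such length contribute, for a total of at most $2M$.

There are fewer than $M$ longer tents. The chord slopes of each lie in $[-1,1]$ and have total variation at most 4, so each contributes at most 8. The second moments of any one coordinate of $\nabla_jS(t_i)$ thus sum to at most $10M$. Jensen's inequality gives (a), since $10^{1/4}<2$.

(b) Take the intervals $[(8l+2)2^j,(8l+4)2^j]$ for $0\le l<M/8$. The $l$th tent vanishes at every grid time except possibly $t_{8l+2}$ and $t_{8l+3}$. With $\varphi=u/2^j$, the values of $\nabla_j\Lambda$ at these two times are $1-3\varphi$ and $3\varphi-2$. They sum to $-1$, so one of them has absolute value at least $1/2$. Make that same choice for every $l$. ■

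Fix $\eta=2^{-30}$.

**Theorem 1:** There are absolute constants $c_1>0$ and $L_0$ such that the following holds for $k\ge64$ and $L\ge L_0$. Let $R_0,\dots,R_N\subset\mathbb R^k$ be fixed sets of at most $W$ points each. Suppose that each outcome of $\xi$ is assigned a sequence $r(t)\in R_t$, and that $e=r-S$ satisfies
$$\mathbb E\sum_{t=1}^N\sum_{i=1}^k|e_i(t)-e_i(t-1)|\le\eta kN\sqrt L.\tag{1}$$
Then $\log W\ge c_1kL$.

*Proof:* Choose a power of two $b\ge2$ with
$$\frac2b\big(2+4\log(1+4b^{3/2})\big)\le\frac1{64}.$$
Let $K=200(1+4b^{3/2})$ and $\kappa=2^{-7}$, and choose an integer $\ell$ with $2^{\ell/2}\kappa\ge2K+1$. Take $L_0$ so that $2^{L/2}\ge\max(b,128L)$ for $L\ge L_0$. We may assume that $\log W\le kL$.

Let $\nu_t(a)$ be the number of $x\in R_t$ with $\|x-r(t)\|\le a$, so that $1\le\nu_t(a)\le W$. Define
$$\beta_j(t)=\log\frac{\nu_t((2K+1)2^{j/2})}{\nu_t(\kappa2^{j/2})}\ \ge0.$$
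The numerator is at most $\nu_t(\kappa2^{(j+\ell)/2})$. By telescoping,
$$\sum_{j=0}^{L-1}\beta_j(t)\le\ell\log W.\tag{2}$$

Call a grid *quiet* if $j<L/2$ and $\sum_{i=1}^{M-2}\mathbb E\|\nabla_je(t_i)\|\le2^{-10}M$. Choose $j$ uniformly and then $u$ uniformly. By Observation 1, (1) and Jensen's inequality, the mean of $\frac1M\sum_i\mathbb E\|\nabla_je(t_i)\|$ is at most $5\sqrt\eta<2^{-12}$. By Markov's inequality, the grid is quiet with probability at least $1/4$.

We will show that every quiet grid satisfies
$$\frac1M\sum_{i=0}^{M-1}\mathbb E\beta_j(t_i)\ge\frac k{64}.\tag{3}$$
For each $j$ the grids partition $\{0,\dots,N-1\}$. So (2) and (3) give $\ell\log W\ge kL/256$, which is the theorem.

Fix a quiet grid and put $z_i=2^{-j}r(t_i)$. To prove (3), we describe the $z_i$ approximately and recover most of the signs $\xi_{I(i)}$ from the description.

*Step 1: a coarse record.* Let $\bar z_i=\lfloor z_i\rfloor$ coordinatewise, and let $\Delta_i=\bar z_{i-1}-2\bar z_i+\bar z_{i+1}$. Rounding changes a second difference by at most 2 in each coordinate. By Observation 2(a),
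$$\sum_{i=1}^{M-2}\mathbb E\|\Delta_i\|\le(2+2^{-10}+\sqrt2)M\le4M.$$

Cut the indices into cells of length $b$. Let $Z$ record the pair $(\bar z_a,\bar z_{a+1})$ for the first index $a$ of each cell. For $a\le i\le\min(a+b+1,M-1)$ we have
$$\bar z_i-\big[\bar z_a+(i-a)(\bar z_{a+1}-\bar z_a)\big]=\sum_{a<l<i}(i-l)\Delta_l.\tag{4}$$
The value of $\|\cdot\|$ on this vector is at most $V_a=\sqrt b\sum_{a<l\le a+b}\|\Delta_l\|$, where undefined terms are omitted. The mean of $\mathbb EV_a$ over the cells is at most $4b^{3/2}$.

A random vector $x\in\mathbb Z^k$ has entropy at most $k(2+4\log(1+\mathbb E\|x\|))$. To see this, code each coordinate with the weights $\frac14(1+|x_i|)^{-2}$, which sum to less than 1, and apply Jensen's inequality.

The first pair in $Z$ takes at most $W^2$ values. Each later pair is determined by the previous one and two integer vectors of the form (4). By concavity, the choice of $b$, and $M\ge128L$,
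$$\mathrm H(Z)\le2\log W+\frac{kM}{64}\le\frac{kM}{32}.\tag{5}$$

For $i$ in the cell starting at $a$, let $\hat z_i$ be the bracket in (4). It is a function of $Z$. Call $i$ *bad* if $\|z_i-\hat z_i\|>K$. Since $\|z_i-\hat z_i\|\le1+V_a$, the expected number of bad indices is at most $M/200$.

*Step 2: an approximate copy.* Given $\xi$, draw variables $\tilde z_i$ independently. If $i$ is bad, set $\tilde z_i=\bot$. Otherwise let $\tilde z_i$ be uniform among the points of $2^{-j}R_{t_i}$ within distance $\kappa$ of $z_i$.

Let $Q_i$ give mass $1/2$ to $\bot$ and spread the rest uniformly over the points of $2^{-j}R_{t_i}$ within distance $K+1$ of $\hat z_i$. If there are no such points, all the mass goes to $\bot$. The law $Q_i$ depends only on $Z$.

If $i$ is not bad, the ball just used contains the $\kappa$-ball around $z_i$ and lies inside the $(2K+1)$-ball around $z_i$. In all cases, therefore, the relative entropy of the law of $\tilde z_i$ given $\xi$ with respect to $Q_i$ is at most $1+\beta_j(t_i)$. It follows that
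$$\mathrm I(\xi;\tilde z)\le\mathrm H(Z)+\mathrm I(\xi;\tilde z\mid Z)\le\frac{kM}{32}+M+\sum_i\mathbb E\beta_j(t_i).\tag{6}$$

*Step 3: decoding.* Let $i\in P$, and suppose that none of $i-1,i,i+1$ is bad. From $\tilde z$ and $\xi'$ we can compute
$$\tilde z_{i-1}-2\tilde z_i+\tilde z_{i+1}-w_i=\theta\,\xi_{I(i)}+\zeta_i,$$
where $\|\zeta_i\|\le\|\nabla_je(t_i)\|+(2+\sqrt2)\kappa$.

Guess $\xi_{I(i)}$ by dividing by $\theta$ and taking signs. A wrong coordinate requires an error of at least $1/2$, so the fraction of wrong coordinates is at most $\sqrt2\|\zeta_i\|$. If one of the three indices is bad, guess arbitrarily.

The triples of indices are disjoint and the grid is quiet. So the expected fraction of wrong guesses among all $kM/8$ signs is at most
$$\frac8{200}+\sqrt2\,(3+\sqrt2)\kappa<\frac1{10}.$$
These signs are uniform and independent of $\xi'$, and the binary entropy of $1/10$ is below $1/2$. Fano's inequality, applied sign by sign, gives
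$$\mathrm I(\xi;\tilde z)\ge\mathrm I(\xi;\tilde z\mid\xi')\ge\frac{kM}{16}.$$
Together with (6) and $k\ge64$, this proves (3). ■

### B. From Algorithms to Curves

Let $\Sigma$ be a finite alphabet and let $\chi:\Sigma\to\mathbb Z^k$. Extend $\chi$ to streams and multisets by summation. A multiset $A$ has *pools of size $m$* if it contains disjoint submultisets $P_1^+,P_1^-,\dots,P_k^+,P_k^-$, each of size at least $m$, such that:

- $\chi$ takes a single value on the elements of each pool;
- its value on an element of $P_i^+$ exceeds its value on an element of $P_i^-$ by the $i$th unit vector.

Let $C_0=24/\eta^2$.

**Theorem 2:** Let $k\ge64$ and $d\ge4^{L_0}$, and let $A$ be a multiset of size $n$ with pools of size $C_0d$. Suppose that a deterministic $p$-pass algorithm using $s$ bits accepts every ordering of $A$. Suppose also that it rejects every $X\in\Sigma^n$ with $\chi_i(X)\ge\chi_i(A)+d$ for some $i$. Then $ps\ge\frac{c_1}4k\log d$.

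*Proof:* Let $L$ be least with $2^L\sqrt L\ge2d/\eta$, and put $N=2^L$ and $q=\lceil\sqrt L/\eta\rceil$. Then $L\ge\frac12\log d\ge L_0$ and $N\sqrt L\le6d/\eta$. Hence $2qN\le C_0d$, so Algorithm 1 never exhausts a pool.

```
Algorithm 1  HardOrder(A, ξ)
Output: an ordering X of A
1: for t = 1, ..., N do                                  (round t)
2:    for i = 1, ..., k do
3:       Let x_i(t) be S_i(t) − S_i(t−1), clipped to [−q, q].
4:       Emit q + x_i(t) unused elements of P_i^+.
5:       Emit q − x_i(t) unused elements of P_i^−.
6: Emit the remaining elements of A.
```

Every round has length $2qk$. Round $t$ adds $v+x(t)$ to $\chi$, where $v$ is a fixed vector.

The *crossing sequence* of a stream at a position lists, for each pass, the state at the start of the pass and the state at that position. It takes at most $2^{2ps}$ values. Suppose that $X'$ and $X$ have the same crossing sequence at some position, and splice the prefix of $X'$ to the suffix of $X$. By induction on the passes, the spliced stream has the same crossing sequences as $X$ from that position onward. In particular it gets the same answer.

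Let $X$ be the output of Algorithm 1. Consider all streams in $\Sigma^n$ that share its crossing sequence at position $2qkt$. Let $\bar\chi_i(t)$ be the largest value of $\chi_i$ on their prefixes of that length. The vector $\bar\chi(t)$ is a function of $t$ and the crossing sequence, so
$$r(t)=\bar\chi(t)-tv$$
lies in a fixed set $R_t$ of at most $2^{2ps}$ points.

Define the excess $\sigma(t)=r(t)-\sum_{t'\le t}x(t')$, so that $\sigma(0)=0$. Splicing a maximizing prefix at round $t-1$ to the rest of $X$ shows that $\sigma_i(t)\ge\sigma_i(t-1)$. Splicing at round $N$ gives an accepted stream on which $\chi_i$ equals $\chi_i(A)+\sigma_i(N)$. Therefore $\sigma_i$ has total variation less than $d\le\eta N\sqrt L/2$.

It remains to account for clipping. Since $|y|-q\le y^2/(4q)$, clipping changes a coordinate of $S(t)-S(t-1)$ by at most $L/(4q)\le\eta\sqrt L/4$ in expectation. Thus (1) holds, and Theorem 1 gives $2ps\ge c_1kL$. ■

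**Theorem 3:** There is an absolute constant $c>0$ such that the following holds whenever $\epsilon\le c$ and $\epsilon n\ge1/c$. For every continuous $F$ and every $p\ge1$, a one-sample $(\tau,\epsilon)$-test that makes $p$ passes and uses $s$ bits satisfies
$$ps\ge c\,\epsilon^{-1}\log(\epsilon n).$$

*Proof:* Let $g=\lceil1/\epsilon\rceil$, and choose $v_1<\dots<v_g$ with $F(v_a)=(a-\frac12)/g$. Let $A$ be the multiset on these values that has exactly $\lfloor n\min(1,\tau+F(v_a))\rfloor$ elements at most $v_a$. Since $\tau\ge1/g$, it has $n$ elements.

On $A$ we have $F_n-F\le\tau$ and $F-F_n\le\max(1/(2g),1/n)\le\tau$. So every ordering of $A$ is accepted. Moreover, for $a\le g/2$, the value $v_a$ occurs at least $\epsilon n/4$ times and
$$F_n(v_a)-F(v_a)\ge\tau-1/n.$$

Put $d=2\epsilon n$, $w=8C_0$ and $k=\lfloor g/(4w)\rfloor$. Split $v_1,\dots,v_{2kw}$ into consecutive runs of $w$ values. Their occurrences form, in order, pools $P_1^+,P_1^-,\dots,P_k^+,P_k^-$ of size $C_0d$ for the map
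$$\chi_i(x)=\mathbf 1[x\le v_{(2i-1)w}].$$
Any stream with $\chi_i(X)\ge\chi_i(A)+d$ has $D\ge\tau+\epsilon$ and is rejected. For small enough $c$, Theorem 2 applies. ■

**Corollary 1:** Let $1/\epsilon$ and $\epsilon n$ be sufficiently large. Suppose that a deterministic $p$-pass algorithm using $s$ bits estimates the frequency of each of $\lceil1/\epsilon\rceil$ symbols to within $\epsilon n$. It may write each estimate to a write-only output at any time. Then $ps=\Omega(\epsilon^{-1}\log(\epsilon n))$.

*Proof:* Take $d=3\epsilon n$ and $k=\lfloor1/(8C_0\epsilon)\rfloor$. Spread $A$ as evenly as possible over the symbols $1,\dots,2k$, and let $\chi_i$ be the indicator of symbol $2i$. The copies of $2i$ and of $2i-1$ form the pools. One extra bit records whether the estimate for some symbol $2i$ has exceeded $\chi_i(A)+\epsilon n$. Reject in that case, and apply Theorem 2. ■

### C. Computational Analysis

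Exact counters nearly attain Theorem 3. Take $g=\lceil2/\epsilon\rceil$, and for $0<a<g$ count the values below or at a point where $F=a/g$. The largest discrepancy $\hat D$ at these points satisfies $\hat D\le D\le\hat D+\epsilon/2$. So accepting when $\hat D\le\tau$ is a $(\tau,\epsilon)$-test.

Treating $\lceil g/p\rceil$ points in each pass takes $O(\epsilon^{-1}\log n/p)$ bits for $p=O(1/\epsilon)$. This matches Theorem 3 whenever $\epsilon\ge n^{-0.9}$, say.

## V. Two-Sample Test

The bound on bits carries over directly.

**Theorem 4:** The bound of Theorem 3, under the same conditions on $\epsilon$ and $n$, holds for two-sample $(\tau,\epsilon)$-tests. It holds even if all values lie in $\{1,\dots,g\}$, where $g=\lceil1/\epsilon\rceil$.

*Proof:* Fix a stream $Y$ with $\lfloor na/g\rfloor$ values at most $a$, and absorb its scans into the transitions of the algorithm. Let $A$ have $\min(n,\lfloor na/g\rfloor+\lfloor\tau n\rfloor)$ values at most $a$. Then $D\le\tau$, and $F_n(a)-G_n(a)\ge\tau-1/n$ for $a\le g/2$. Continue as in Theorem 3 with $v_a=a$. ■

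Counted in machine words, this bound is only $\Omega(1/\epsilon)$ at KS accuracy. We now show that comparison-based tests need a logarithmic factor more.

### A. Two-Sample Adversary

Fix a comparison-based test with $p$ passes and $s$ registers, and set
$$d=\lfloor\epsilon n\rfloor,\quad m=6d,\quad n_0=\lfloor\tau n\rfloor-d,\quad T=\lfloor(n-n_0)/m\rfloor,$$
$$\rho=192p,\quad B=96\rho p,\quad H=\lfloor\tfrac12\log_Bm\rfloor.$$

All values are distinct. From smallest to largest, the input consists of:

- $n_0$ items of $X$;
- $T$ *groups*, each made of a *block* of $m$ items of $X$ and a block of $m$ items of $Y$;
- $n-n_0-Tm$ items of each stream, alternating between the streams;
- $n_0$ items of $Y$.

Each stream first presents its items outside the groups. It then presents $m$ *rounds*, where round $t$ contains the $t$th item of each of its blocks. Within a block we identify an item with its position in $\{1,\dots,m\}$.

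A group is *balanced* if, in every initial segment of its order, the numbers of $X$-items and $Y$-items differ by at most $d$. If all groups are balanced, then $D\le(n_0+d)/n\le\tau$.

The adversary keeps a total order on all items and answers comparisons from it. It changes the order only in ways that preserve its earlier answers. Each group is arranged as *low* items, then *live* items, then *high* items. Initially all are live.

We will ensure that no live item is in a register when a scan begins. It follows that two items of a group from different streams have never been compared if both were live at the start of the current scan.

For a live item $x$, let $\mathrm{Down}(x)$ consist of $x$ and the live items of its block that lie below $x$ by a chain of answered comparisons. To *sink* a downward-closed set of live items is to move it just above the group's low items and declare it low. To *raise* an upward-closed set is to move it just below the high items and declare it high. Both moves keep the internal order of the set, and neither reverses an answer.

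At the start of a scan, each live $x$ receives a *level* and a *key*, which stay fixed during the scan. The level $h(x)$ is the least integer $h\ge0$ such that $\mathrm{Down}(x)$ fits in $B^h$ consecutive positions. The key is
$$\lambda(x)=(\text{first position in }\mathrm{Down}(x))-B^{h(x)}.$$
Thus
$$x-2B^{h(x)}<\lambda(x)\le x-B^{h(x)}.\tag{7}$$

If $y\in\mathrm{Down}(x)$, then $\lambda(y)\ge\lambda(x)$. The adversary can therefore reorder the live items of the block so that smaller keys have larger values, with ties left in their previous order.

Round $t$ is *$i$-busy* for a block if, at its end, some register holds an item of the block with position in $(t-B^{i+1},t-B^i]$. Each register makes a round busy for at most one block and one $i$. The adversary uses the rounds that are not busy to cut chains of comparisons. It runs Algorithm 2 simultaneously on the blocks of the stream being scanned.

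```
Algorithm 2  Scan(block)
1: Compute levels and keys, reorder the live items by key, erase all marks.
2: for t = 1, ..., m do
3:    Answer the comparisons of round t.
4:    for i = 0, ..., H−1 do
5:       if round t is not i-busy, and at least ρB^i unmarked live items
            of level ≤ i lie in (t − B^(i+1)/2, t] then
6:          Mark all of those items.
7:          Sink the union of Down(x) over live x in (t − B^i, t] of level ≤ i.
8: Compute new levels h'(x), and raise all live x with h'(x) ≥ H.
9: Sink the union of Down(x) over live x held in a register.
```

We call an execution of lines 6–7 an *$i$-cut*. Line 9 provides the guarantee about registers promised above.

**Observation 3:** At any moment of the scan, suppose that $h(x)\le i$, $x>t-B^{i+1}/2$ and $y\in\mathrm{Down}(x)$. Then $y>x-2B^i>t-B^{i+1}$. If also $y\le t$, then $h(y)\le i$.

*Proof:* Live items stay ordered by key during the scan. By (7) and $B\ge4$,
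$$y>\lambda(y)\ge\lambda(x)>x-2B^i>t-B^{i+1}.$$
If $y\le t$ and $h(y)>i$, then (7) would give $\lambda(y)\le t-B^{i+1}$, a contradiction. ■

**Observation 4:** The cuts of one scan sink at most $4m/\rho$ items of a block.

*Proof:* Let $y\in\mathrm{Down}(x)$ be sunk by an $i$-cut at round $t$. By Observation 3, $y>t-3B^i$.

If $y>t$, take a descending chain from $x$ to $y$, and let $z$ be its last item with position at most $t$. Then $h(z)\le i$ by Observation 3. Every later link involves an item not yet read in this scan, so it was answered in an earlier scan. Hence $y<z+B^i\le t+B^i$.

The cut therefore sinks at most $4B^i$ items. It also marks at least $\rho B^i$ items, and no item is marked twice in a scan. ■

**Observation 5:** If $x$ is marked by an $i$-cut and is still live on reaching line 8, then $h'(x)\le i+1$.

*Proof:* Let the cut occur at round $t$. By Observation 3, it suffices to show that $\mathrm{Down}(x)$ has no position beyond $t$ on reaching line 8.

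Otherwise, some descending chain of live items from $x$ has a link from $y\le t$ to $y'>t$. By Observation 3, $h(y)\le i$ and $y>t-B^{i+1}$. If the link was answered in an earlier scan, then $y>y'-B^i>t-B^i$. If it was answered in this scan, then $y$ was in a register at the end of round $t$. That round was not $i$-busy, so again $y>t-B^i$. In both cases the cut sank $y$, a contradiction. ■

The *potential* of a block is the sum of the levels of its live items, plus $H$ times the number of its high items. It is initially zero.

**Observation 6:** One scan increases the potential of a block by at most
$$2m+\frac{2\rho mH}B+\sum_ib_i,$$
where $b_i$ is the number of $i$-busy rounds.

*Proof:* For $0\le i\le H-2$, let $E_i$ be the set of items that reach line 8 live, with $h(x)\le i$ and $h'(x)\ge i+2$. Sinking never increases the potential. For an item that reaches line 8 live, $\min(h'(x),H)-h(x)$ is at most one more than the number of sets $E_i$ containing $x$. So the potential grows by at most $m+\sum_i|E_i|$.

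Put $w=B^{i+1}/2$. An item $x\in E_i$ is not marked at any round $t<x+w$. Indeed, an $i'$-cut with $i'\le i$ would contradict Observation 5, and one with $i'>i$ would sink $x$.

Hence, if round $t$ is not $i$-busy, the window $(t-w,t]$ contains fewer than $\rho B^i$ items of $E_i$. If the round is $i$-busy, the window contains at most $w$ of them. Every position up to $m-w$ lies in $w$ windows, so
$$(|E_i|-w)\,w\le m\rho B^i+b_iw.$$
Thus $|E_i|\le w+2\rho m/B+b_i$. The values of $w$ sum to at most $B^H\le m$, and the claim follows. ■

**Theorem 5:** There is an absolute constant $c>0$ such that the following holds whenever $\epsilon\le1/12$ and $p\log2p\le c\log(\epsilon n)$. Every comparison-based two-sample $(\tau,\epsilon)$-test with $p$ passes stores at least
$$\frac{c\log(\epsilon n)}{\epsilon\,p\log2p}$$
items.

*Proof:* We have $T\ge1/(24\epsilon)$. For small $c$ we also have $H\ge96p$ and $H=\Omega(\log(\epsilon n)/\log2p)$. So it suffices to rule out $ps\le TH/96$.

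The adversary follows one more rule. If a scan leaves a block with more than $d$ items that are not live, it *abandons* that group. It balances the group as described next and never changes the group's order again.

The items of the group that were live at the start of this scan form an interval of the order. Those from $X$ have not been compared with those from $Y$, so the two sequences may be interleaved freely. Each block has at most $d$ items outside the interval, and the blocks have equal size. The difference of the two counts therefore lies in $[-d,d]$ below the interval and above it. Inside the interval, move the difference straight to its required final value, and then let it oscillate by one within $[-d,d]$. This balances the group.

We now count the items of one stream that stop being live, counting each abandoned block up to its abandonment.

- By Observation 4, cuts sink at most $4pmT/\rho$ items.
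- Line 9 sinks at most $psB^H\le psm/H$ items, since $B^H$ and $H$ are both at most $\sqrt m$.
- In each scan, the numbers $b_i$ sum to at most $ms$ over all blocks and all $i$. By Observation 6, at most $\frac pH(2mT+2\rho mHT/B+ms)$ items are raised.

The total is at most
$$mT\Big(\frac{4p}\rho+\frac{2p}H+\frac{2\rho p}B+\frac{2ps}{TH}\Big)\le\frac{mT}{12},$$
because each of the four terms is at most $1/48$. Both streams together thus lose at most $mT/6=dT$ live items. Every abandoned group accounts for more than $d$ of them, so some group is never abandoned.

When the test halts, we complete the order in two ways. First, balance all remaining groups by the interleaving above. Then $D\le\tau$.

Second, take a group that was never abandoned and put all its live $X$-items below all its live $Y$-items. At least $m-d$ of its $X$-items, and at most $d$ of its $Y$-items, lie below the dividing point. Hence
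$$nD\ge n_0+m-2d=\lfloor\tau n\rfloor+3d\ge(\tau+\epsilon)n.$$
Both orders agree with every answer given, so the test errs on one of them. ■

**Corollary 2:** Let $\epsilon\le1/200$ and $\epsilon n\ge2$. For every $p\ge1$, a deterministic comparison-based algorithm that builds a quantile $\epsilon$-sketch in $p$ passes stores
$$\Omega\Big(\frac1\epsilon\Big(1+\frac{\log(\epsilon n)}{p\log2p}\Big)\Big)$$
items.

*Proof:* Two copies of the algorithm give a $(13\epsilon,13\epsilon)$-test by [1, Theorem 2], so Theorem 5 applies in its range of $p$. Outside that range the claimed bound is $\Omega(1/\epsilon)$. This always holds, because each stored item answers at most $2\epsilon n+1$ of the $n$ quantile queries. ■

### B. Computational Analysis

Lall's test can be spread over $p\le1/\epsilon$ passes. For bounded $p$, use it unchanged. Otherwise, a first pass with sketches of accuracy $\Theta(1/p)$ finds at most $p-2$ splitters such that each open interval they define holds $O(n/p)$ items.

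Each later pass treats one interval. It counts exactly the items of each stream up to the left endpoint, and sketches the items inside with accuracy $\Theta(\epsilon p)$. This determines $F_n$ and $G_n$ to within $\epsilon/5$ at that endpoint and on the interval, which is enough for a $(\tau,\epsilon)$-test.

The memory is $O((p+1/(\epsilon p))\log n)$ items with the sketch of [2]. With the sketch of [5] and a universe of size $n^{O(1)}$, it is that many bits.

## VI. Picking $\epsilon$

The one-sample KS test at level $\alpha$ compares $\sqrt nD$ with a constant $K_\alpha$. Allowing a fixed tolerance $0<\delta\le K_\alpha$ gives $\tau=K_\alpha/\sqrt n$ and $\epsilon=\delta/\sqrt n$. The example in [1], which separates level 0.06 from level 0.04, has $K_\alpha\approx1.324$ and $\delta\approx0.075$. For two samples of equal size, $\tau$ and $\epsilon$ are both multiplied by $\sqrt2$.

For fixed $\alpha$ and $\delta$ and large $n$, the optimal memory of a deterministic test is as follows.

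| Test | Passes | Memory |
|---|---|---|
| One-sample, $F$ known | $1\le p\le\sqrt n$ | $\Theta(\sqrt n\log n/p)$ bits |
| Two-sample, values in $\{1,\dots,U\}$, $n\le U\le n^{O(1)}$ | $1\le p\le n^{1/4}$ | $\Theta(\sqrt n\log n/p)$ bits |
| Two-sample, comparison-based | fixed $p$ | $\Theta(\sqrt n\log n)$ items |
| Two-sample, comparison-based | $p\log2p\le c\log n$ | $\Omega\big(\frac{\sqrt n\log n}{p\log2p}\big)$ and $O\big(\frac{\sqrt n\log n}p\big)$ items |

On values of $O(\log n)$ bits, the bound in [1] amounts to $O(\sqrt n\log^2n)$ bits. With a fixed number of passes, leaving the comparison model thus improves that bound by exactly one factor of $\log n$. Within the comparison model, the number of items stored by the two-sample test can be improved only by a constant factor.

## VII. Conclusions

We determined the memory needed by deterministic streaming KS tests in bits, over a wide range of passes. We also determined the number of items stored by a comparison-based two-sample test with any fixed number of passes. In both measures, a test with a fixed number of passes is asymptotically no cheaper than the one-pass quantile sketches of [2] and [5], the latter on polynomial-size universes. This answers the two questions of [1] in these settings.

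Our comparison bound falls short of the upper bound by a factor of $\log2p$, and it does not apply to tests with many more than $\log n/\log\log n$ passes. It also assumes that the two streams are scanned in turn, and we do not know whether reading them side by side helps. Finally, the constants in our proofs are very small, so the bounds describe growth rates and say little about practical values of $n$.
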